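\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\cP{{\cal P}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cK{{\cal K}}
\def\hM{\widehat M}
\def\hR{\widehat R}
\def\hY{\widehat Y}
\def\oW{\overline W}
\def\Tr{{\rm Tr}\,}
\def\RMSE{{\rm RMSE}}
\def\Mmax{M_{\rm max}}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Matrix Completion with Exponentially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an $m\times n$ matrix of rank $r$ and incoherence $\mu$, with $m=\alpha n\ge n$. Suppose that on average $d\,\mu rm$ of its entries are revealed, independently at random. We give a polynomial-time algorithm whose output satisfies
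\[
\E\|\hM-M\|_F^2\le 2e^{-cd}\,\|M\|_F^2
\]
for a numerical constant $c>0$, whatever the dimensions, the rank and the condition number. Thus $O(\mu rm\log(1/\varepsilon))$ entries give relative error $\varepsilon$, and this order is optimal.

We also determine the leading constants. Nuclear norm minimization with an entrywise bound has mean square error $e^{-(1-o(1))d}$ when $d\gg\log(2\alpha\mu r)$. Plain nuclear norm minimization is exact from $\mu rm\,\{\log m+O(\log(\alpha\mu r\log m))\}$ entries. For $\mu\ge2$ and $\alpha\mu r=m^{o(1)}$, this places the worst-case threshold for exact completion at $(1+o(1))\,\mu rm\log m$. These results address two questions of Keshavan, Montanari and Oh.
\end{abstract}

\section{Introduction}

Consider a table of ratings with one row per user and one column per item. Only a small random part of the table is known, and the rest is to be predicted on the assumption that the table has low rank. Ratings are costly to collect, so one would like to know what each further rating per user is worth. How fast does the prediction error fall as ratings accumulate? At what point does it reach zero?

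Keshavan, Montanari and Oh \cite{KMO} bounded the mean square error by a constant over the number of observations per degree of freedom. For well-conditioned incoherent matrices of bounded rank, they also proved exact recovery from $O(n\log n)$ entries. Their first two open problems ask for the true decay of the error and for a sharp estimate of the threshold. We show that both are governed by the probability that a row or column misses one of its $r$ directions.

\subsection{Model definition}

The unknown matrix $M\in\reals^{m\times n}$ is fixed and has rank $r$, and $\alpha=m/n\ge1$. We assume that $M$ is $\mu$-incoherent, as defined in Section~\ref{sec:notation}. Nothing is assumed about its nonzero singular values.

Each position belongs to the revealed set $E\subseteq[m]\times[n]$ independently with probability $p$, as in the proofs of \cite{KMO}. We write $\cP_E(X)$ for the matrix that equals $X$ on $E$ and vanishes elsewhere. The amount of data is measured by
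\begin{equation}
d\equiv p\ell=\frac{\E|E|}{\mu rm}\,,\qquad\text{where }\ \ell\equiv\frac{n}{\mu r}\,.
\end{equation}
Given a bound $\Mmax\ge\max_{i,j}|M_{ij}|$ and an estimate $\hM$, we set $\RMSE^2\equiv\|\hM-M\|_F^2/(mn\Mmax^2)$.

\subsection{Algorithms}

Our first algorithm replaces the projections onto singular subspaces by elements of the convex set
\[
\cC_m=\{P\in\reals^{m\times m}:\ P=P^T,\ 0\preceq P\preceq I,\ P_{ii}\le1/\ell\text{ for all }i\}\,.
\]
Let $\gamma(X)$ be the minimum of $(\max_i\|A^Te_i\|)\,\|B\|_F$ over all factorizations $X=AB^T$. Equivalently, $\gamma(X)\le t$ if and only if $X$ is the upper right block of a positive semidefinite matrix whose first diagonal block has diagonal entries at most $t$ and whose second has trace at most $t$. Hence $\gamma$ is a norm, and so is
\[
\tn{X}\equiv\max\big\{\|X\|_F,\ \sqrt\ell\,\gamma(X),\ \sqrt\ell\,\gamma(X^T)\big\}\,.
\]
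Let $L$ be a large numerical constant, $q=L/\ell$ and $k_*=\lfloor d/L\rfloor$. Since $k_*q\le p$, we can use extra coin flips to extract from $E$ independent sets $E_1,\dots,E_{k_*}$, each containing every position independently with probability $q$.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Soft Projection Completion}( revealed entries, $p$, $\ell$ )}\\
\hline
1: & Set $W=0$. For $k=1,\dots,k_*$ do:\\
2: & \quad Let $P$ minimize $\|(I-P)W\|_F$ over $\cC_m$, and $Q$ minimize $\|W(I-Q)\|_F$ over $\cC_n$;\\
3: & \quad Set $G=W+q^{-1}\cP_{E_k}(M-W)$, and write $\Pi(X)=(I-P)X(I-Q)$;\\
4: & \quad Let $\hR$ minimize $X\mapsto\|\Pi(G)-X\|_F^2+\tn{X}^2/256$;\\
5: & \quad Replace $W$ by $G-\Pi(G)+\hR$;\\
6: & Return $\hM=W$.\\
\hline
\end{tabular}
\end{center}

Each round solves three semidefinite programs of polynomial size. As usual, we analyze their exact solutions.

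Our second estimator is nuclear norm minimization \cite{CR}:
\begin{equation}\label{eq:NNM}
\text{minimize }\|X\|_*\quad\text{subject to}\quad\cP_E(X)=\cP_E(M)\,.
\end{equation}
Its \emph{bounded version} has the additional constraint $\max_{i,j}|X_{ij}|\le\Mmax$.

\subsection{Main results}

The first theorem holds for all values of the parameters and allows arbitrary noise.

\begin{thm}\label{thm:one}
There are numerical constants $L,C$ with the following property. Let $M$ be $\mu$-incoherent of rank $r$, and let $\Xi$ be any fixed matrix. When run on the revealed entries of $M+\Xi$, {\sc Soft Projection Completion} returns $\hM$ with
\[
\E\|\hM-M\|_F^2\le2^{-\lfloor d/L\rfloor}\|M\|_F^2+C\|\Xi\|_F^2\,.
\]
\end{thm}

The proof is in Section~\ref{sec:one}. For $\Xi=0$ we obtain $\E\,\RMSE^2\le2e^{-cd}$, whereas the bound of \cite[Theorem 1.1]{KMO} decays as $1/d$. The second theorem raises $c$ to $1$, at the price of a polynomial prefactor.

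\begin{thm}\label{thm:two}
There is a numerical constant $C$ with the following property. Let $M$ be $\mu$-incoherent of rank $r$, let $0<\delta\le1/2$, and set $\Lambda=\alpha\mu r(1+d)/\delta$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] every solution of the bounded version of \eqref{eq:NNM} has $\RMSE^2\le\Lambda^Ce^{-d}$;
\item[(b)] if $d\ge\log m+C\log\Lambda$, then $M$ is the unique solution of \eqref{eq:NNM}.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:two}. For $m\ge3$, the condition in (b) holds as soon as
\begin{equation}\label{eq:threshold}
\E|E|\ge\mu rm\,\Big\{\log m+C'\log\frac{\alpha\mu r\log m}{\delta}\Big\}\,.
\end{equation}
The following lower bounds are proved in Appendix~\ref{app:lower}, by a variant of the block construction of Cand\`es and Tao \cite{CT}.

\begin{propo}\label{prop:lower}
Let $2\le\mu\le n/r$, $p<1$ and $\theta=\exp\{-(d+p)/(1-p)\}$. There is a finite family of $\mu$-incoherent matrices of rank $r$, with common values of $\Mmax$ and of $\|M\|_F^2\ge mn\Mmax^2/(2\mu)$, such that for $M$ uniform in the family every estimator satisfies
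\[
\E\|\hM-M\|_F^2\ge\tfrac13\theta\|M\|_F^2\,,\qquad\prob\{\hM=M\}\le e^{-mr\theta/6}\,.
\]
If $mr\theta\ge24$, then also $\|\hM-M\|_F^2\ge\frac16\theta\|M\|_F^2$ with probability at least $1/4$.
\end{propo}

For $\mu\ge2$ this has three consequences.
\begin{itemize}
\item For $p\le1/2$, the noiseless bound of Theorem~\ref{thm:one} is optimal up to numerical constants in the exponent and the prefactor.
\item If $p\to0$, $d/\log(2\alpha\mu r)\to\infty$ and $mr\theta\ge24$, the best worst-case value of $\RMSE^2$ attainable with high probability is $e^{-(1+o(1))d}$.
\item If $\alpha\mu r=m^{o(1)}$, the worst-case threshold for exact completion is $(1+o(1))\,\mu rm\log m$, and \eqref{eq:NNM} attains it.
\end{itemize}
Theorem 1.1 of \cite{KMO} assumes only bounded entries. Exponential decay is impossible in that generality: taking $\mu=pn/r$ in Proposition~\ref{prop:lower} shows that their rate is then optimal for square matrices.

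\subsection{Related work}

For exact completion, work following \cite{CR,CT,KMO} reduced the sample size for square matrices to $O(\mu rn\log^2n)$ \cite{Gross,Recht,Chen} and then to $O(\mu rn\log n\log(2\mu r))$ \cite{DC}. Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently reached the optimal order $C\mu rn\log n$ for the program \eqref{eq:NNM}, and \cite{Nonconvex} does so for a nonconvex method. The constant is $2^{38}$ in \cite{Hariri} and is unspecified in \cite{Yan}. The bound \eqref{eq:threshold} has this order for all parameters, even with $\delta=m^{-3}$. What is new is the constant $1$ in front of $\log m$. Thresholds at the scale of graph connectivity are known for other semidefinite programs, see for instance \cite{Bandeira}.

These results do not apply when $d\ll\log n$. In that regime the closest work is by Gamarnik, Li and Zhang \cite{GLZ}. They obtain relative error $\varepsilon$ from $O(n\log^2(1/\varepsilon))$ entries sampled along random regular graphs, when the rank and the condition number are bounded. Theorem~\ref{thm:one} has a single logarithm, is linear in $\mu r$, and does not involve the condition number. Kelner et al.\ \cite{KLLST} give much faster algorithms, which use $mr^{1+o(1)}$ entries up to logarithmic factors under a different regularity assumption. Their high-probability error under noise is about $r^{3/2}\|\Xi\|_F$. Ours is $O(\|\Xi\|_F)$, in mean square.

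Several ideas in the proofs are borrowed. Correcting a residual with fresh samples is common, as in \cite{KLLST}. Factorization norms were used for completion in \cite{SS}, and the Gaussian comparison in Section~\ref{sec:width} is modeled on \cite{vH}. Our dual certificate modifies the golfing scheme of Gross \cite{Gross}. It tracks row and column norms as in \cite{Chen}, and samples large entries more often as in \cite{AM}. The separate treatment of heavy coordinates goes back to \cite{FKS,FO}, and the closure of a small exceptional set to \cite{AK}.

\subsection{Open problems and future directions}

\emph{1. Polynomial rank.} When $\alpha\mu r$ is a power of $m$, the two terms in \eqref{eq:threshold} are comparable and we do not obtain the leading constant. Proposition~\ref{prop:lower} suggests that the threshold is $d\sim\log(mr)$ when $p\to0$.

\emph{2. Faster algorithms.} Our estimators are slower than the spectral method and gradient descent of \cite{KMO}. We do not know whether that method attains the same error exponent.

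\section{Incoherence property and some notations}\label{sec:notation}

Write $M=U\Sigma V^T$ with $U^TU=V^TV=I_r$, and let $u_i,v_j\in\reals^r$ be the rows of $U,V$. We call $M$ \emph{$\mu$-incoherent} if
\[
\|u_i\|^2\le\mu r/m\quad\text{and}\quad\|v_j\|^2\le\mu r/n\qquad\text{for all }i,j\,.
\]
This is condition A1 of \cite{KMO}; their condition A2 is not needed. The upper bounds use only $\|u_i\|^2,\|v_j\|^2\le1/\ell$.

The Euclidean norm of a vector is $\|\cdot\|$. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and maximum entry norms. A \emph{line} is a row or a column. The letters $C,C',c$ denote positive numerical constants, which may change between occurrences.

Two standard inequalities will be used. Let $A$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $1$, with $\E A=aI$. Then \cite[Lemmas 3.4 and 5.8]{Tropp}
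\begin{equation}\label{eq:chernoff}
\E\,\Tr e^{tA}\le k\exp\{(e^t-1)a\}\qquad\text{for all }t\in\reals\,.
\end{equation}
Let $S$ be a sum of independent centered vectors of norm at most $s$, and let $K\ge2$. Then \cite[Proposition 3.1]{GLZinn}
\begin{equation}\label{eq:talagrand}
(\E\|S\|^K)^{1/K}\le C\Big\{(\E\|S\|^2)^{1/2}+\Big(K\sup_{\|y\|=1}\E\<S,y\>^2\Big)^{1/2}+Ks\Big\}\,.
\end{equation}

\section{Proof of Theorem \ref{thm:one} and technical results}\label{sec:one}

The operator norm of a sparse random matrix is dominated by its heaviest lines. The next estimate shows that the norm dual to $\max\{\gamma(X),\gamma(X^T)\}$ does not have this defect.

\begin{lemma}\label{lem:width}
Let $\Phi(Z)=\sup\{\<Z,X\>:\gamma(X)\le1,\ \gamma(X^T)\le1\}$. If $Z$ has independent centered entries, then $\E\,\Phi(Z)^2\le C\,\E\|Z\|_F^2$.
\end{lemma}

We prove it in Section~\ref{sec:width}.

\begin{proof}[Proof of Theorem \ref{thm:one}]
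Consider one round, and condition on the previous ones. Let $\eta=\|M-W\|_F$, and let $W^+$ be the next iterate. It suffices to show that
\begin{equation}\label{eq:halving}
\E\|W^+-M\|_F^2\le\tfrac12\eta^2+C\|\Xi\|_F^2\,.
\end{equation}
We have $G=M+\Xi+Z$, where $Z$ has independent centered entries and
\[
\E\|Z\|_F^2\le\ell s^2\,,\qquad s^2\equiv\|M+\Xi-W\|_F^2/L\,.
\]
With $R=\Pi(M)$,
\begin{equation}\label{eq:split}
W^+-M=(\Xi-\Pi(\Xi))+(Z-\Pi(Z))+(\hR-R)\,.
\end{equation}
The first term has Frobenius norm at most $2\|\Xi\|_F$. The second equals $PZ+(I-P)ZQ$. Since $P^2\preceq P$, every line of $P$ has squared norm at most $1/\ell$. Therefore $\E\|PZ\|_F^2=\sum_{ij}\E Z_{ij}^2\,\|Pe_i\|^2\le s^2$, and likewise $\E\|ZQ\|_F^2\le s^2$.

To treat the third term, note that $\sqrt\ell\,\gamma(P'X)\le\|X\|_F$ for all $P'\in\cC_m$, and that $\gamma(X(I-Q))\le\gamma(X)$. These facts and their transposes give
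\begin{equation}\label{eq:Pi}
\tn{\Pi(X)}\le2\tn{X}\qquad\text{for all }X\,.
\end{equation}
Next let $F=M(I-Q)$. Since $VV^T\in\cC_n$, the choice of $Q$ implies
\[
\|F\|_F\le\eta+\|W(I-Q)\|_F\le\eta+\|W(I-VV^T)\|_F\le2\eta\,.
\]
Now $R=(I-P)F=UU^TF-PF$, and both $UU^T$ and $P$ lie in $\cC_m$. Hence $\|R\|_F\le2\eta$ and $\sqrt\ell\,\gamma(R)\le4\eta$. The same argument applies to $R^T$, so $\tn{R}\le4\eta$.

Set $\zeta=\|\Xi\|_F+2\Phi(Z)/\sqrt\ell$. Since $\Pi$ is self-adjoint, \eqref{eq:Pi} gives $\<\Pi(\Xi+Z),X\>\le\zeta\tn{X}$ for all $X$. Comparing the objective of step 4 at $\hR$ and at $R$, we find
\begin{align*}
\|\hR-R\|_F^2&\le2\zeta\big(\tn{\hR}+\tn{R}\big)+\frac{\tn{R}^2-\tn{\hR}^2}{256}\\
&\le512\,\zeta^2+\frac{\tn{R}^2}{128}\le512\,\zeta^2+\frac{\eta^2}{8}\,.
\end{align*}
By Lemma~\ref{lem:width}, $\E\zeta^2\le C(s^2+\|\Xi\|_F^2)$. Thus \eqref{eq:split} yields $\E\|W^+-M\|_F^2\le\eta^2/4+C(s^2+\|\Xi\|_F^2)$. Finally $s^2\le2(\eta^2+\|\Xi\|_F^2)/L$, and \eqref{eq:halving} follows for $L$ large.
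\end{proof}

\section{Proof of Lemma \ref{lem:width}}\label{sec:width}

Let $g$ be a matrix of independent standard normal variables, and let $\circ$ denote the entrywise product. Symmetrization and Jensen's inequality give $\E\Phi(Z)^2\le2\pi\,\E\Phi(g\circ Z)^2$. We may therefore condition on $Z$ and bound $\E\Phi(g\circ Z)^2$ by $C\|Z\|_F^2$.

Let $\rho_i=\sum_jZ_{ij}^2$ and $c_j=\sum_iZ_{ij}^2$, and discard the lines that vanish. Put $a_{ij}=Z_{ij}\ind(\rho_i\ge c_j)$. We bound $\Phi(g\circ a)$ using only the constraint $\gamma(X)\le1$. The remainder $Z-a$ is handled in the same way after transposition, using $\gamma(X^T)\le1$.

The little Grothendieck inequality \cite{Pisier} states that, for a positive semidefinite matrix $\Gamma$ and vectors $A_i$ of norm at most $1$, one has $\sum\Gamma_{ii'}\<A_i,A_{i'}\>\le\frac\pi2\max_{x\in\{\pm1\}^m}x^T\Gamma x$. With $\Gamma=(g\circ a)(g\circ a)^T$, it gives
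\[
\Phi(g\circ a)\le\sqrt{\pi/2}\;\Psi\,,\qquad\Psi\equiv\sup_{x\in\{\pm1\}^m,\ \|y\|\le1}\ \sum_{i,j}g_{ij}a_{ij}x_iy_j\,.
\]
Define the seminorms $s_i(y)=(\sum_ja_{ij}^2y_j^2)^{1/2}$. Consider the variance of the increment of this Gaussian process between $(x,y)$ and $(x',y')$. If $x_i=x_i'$, row $i$ contributes $s_i(y-y')^2$. Otherwise it contributes $s_i(y+y')^2\le(x_is_i(y)-x_i's_i(y'))^2$. The variance is thus at most
\[
\sum_jc_j(y_j-y_j')^2+\sum_i\big(x_is_i(y)-x_i's_i(y')\big)^2\,.
\]
By the Sudakov--Fernique inequality, with independent standard normal $g_j',g_i''$,
\[
\E\Psi\le\E\sup_y\sum_jg_j'\sqrt{c_j}\,y_j+\E\sup_y\sum_i|g_i''|\,s_i(y)\,.
\]
The first term is at most $(\sum_jc_j)^{1/2}=\|Z\|_F$. For the second, the definition of $a$ gives
\[
\sum_i\frac{s_i(y)^2}{\rho_i}\le\sum_jy_j^2\sum_i\frac{a_{ij}^2}{c_j}\le1\,.
\]
By Cauchy--Schwarz, this term is at most $\E(\sum_i\rho_i|g_i''|^2)^{1/2}\le\|Z\|_F$. Finally, $\Psi$ is a $\|Z\|_F$-Lipschitz function of $g$, so its variance is at most $\|Z\|_F^2$. Hence $\E\Psi^2\le5\|Z\|_F^2$.\qed

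\section{The revealed graph and proof of Theorem \ref{thm:two}}\label{sec:two}

Let $N=m+n$. From here on we multiply $\Lambda$ by a large numerical constant. Since $\Lambda\ge2$, this only changes the constant in the theorem. We may then discard events of probability $O(1/\Lambda)$, treat $\Lambda$ as larger than any numerical constant, and use
\[
r,\quad d,\quad N/\ell,\quad pN,\quad N^2/(mn)\ \le\ \Lambda\,.
\]
The bounded version of \eqref{eq:NNM} always has $\RMSE^2\le4$. We may therefore assume that $d\ge C_1\log\Lambda$, for a numerical constant $C_1$ as large as we wish. In particular $\ell\ge d$ is large.

\subsection{Coordinates on the tangent space}

Let $T=\{BV^T+UA^T\}$, where $B\in\reals^{m\times r}$ and $A\in\reals^{n\times r}$. Denote by $\cP_T$ the orthogonal projection onto $T$, and let $\cP_\perp(X)=(I-UU^T)X(I-VV^T)$ be its complement. The diagonal entries of $\cP_T$, in the basis of matrix units, are at most $2/\ell$.

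We view $E$ as a bipartite graph whose $N$ vertices are the lines. For a position $e=(i,j)$, set $\varphi_{i,e}=\sqrt\ell\,v_j$ and $\varphi_{j,e}=\sqrt\ell\,u_i$. These vectors have norm at most $1$. A \emph{field} $x=(x_z)$ assigns a vector of $\reals^r$ to each vertex $z$, and $|x|_1,|x|_2,|x|_\infty$ are the corresponding norms of the sequence $(\|x_z\|)$. Define a pair of adjoint maps by
\[
h(x)_e=\sum_{z\in e}\<x_z,\varphi_{z,e}\>\,,\qquad(\partial Y)_z=\sum_{e\ni z}Y_e\,\varphi_{z,e}\,.
\]
If $B$ has rows $x_i$ and $A$ has rows $x_j$, then $h(x)=\sqrt\ell\,(BV^T+UA^T)$. In particular $\partial Y=\partial\,\cP_T(Y)$. We call $x$ \emph{reduced} if $U^TB=0$. Every element of $T$ equals $h(x)$ for a unique reduced $x$, and then $\|h(x)\|_F^2=\ell|x|_2^2$.

Let $k_0=10^4+4$. A vertex $z$ is \emph{deficient} if the matrix $\sum_{e\in E,\,e\ni z}\varphi_{z,e}\varphi_{z,e}^T$, whose mean is $dI$, has an eigenvalue below $k_0$. Let $\cD$ be the set of deficient vertices.

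\subsection{Proof of Theorem \ref{thm:two}}

We will show that all of the error can be charged to $\cD$. This takes three lemmas. The first collects properties of the graph.

\begin{lemma}\label{lem:graph}
With probability $1-O(1/\Lambda)$ the following hold.
\begin{enumerate}
\item[{\rm G1.}] $\sum_z\deg(z)^2\le N\Lambda^4$. In particular $|E|\le N\Lambda^2$.
\item[{\rm G2.}] Every set $S$ of at most $N\Lambda^{-3}$ vertices spans at most $2|S|$ edges.
\item[{\rm G3.}] $|\cD|\le N\Lambda^{k_0+2}e^{-d}$.
\item[{\rm G4.}] $p\|X\|_F^2\le C\|\cP_E(X)\|_F^2+N\Lambda^{-10}\|X\|_\infty^2$ for all $X\in T$, with $C$ independent of $C_1$.
\end{enumerate}
\end{lemma}

The second provides an approximate dual certificate. It does not require $d$ to grow with $m$.

\begin{lemma}\label{lem:cert}
With probability $1-O(1/\Lambda)$ there is a matrix $Y_*$ supported on $E$ such that $\|\cP_\perp(Y_*)\|_2\le1/4$ and the field $w=\partial(UV^T-Y_*)$ satisfies
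\begin{equation}\label{eq:w}
|w|_\infty\le3\,,\qquad|w|_2\le\sqrt N\,\Lambda^{-6}\,.
\end{equation}
\end{lemma}

The third is deterministic, and bounds the effect of such a residual.

\begin{lemma}\label{lem:null}
Assume {\rm G1}, {\rm G2} and {\rm G4}. Let $\cP_E(H)=0$, and write $\cP_T(H)=h(x)$ with $x$ reduced. Set $\nu=\|\cP_\perp(H)\|_*$ and $b=\sum_{z\in\cD}\|x_z\|$. Then $|x|_1\le4\Lambda^5(\nu+2b)$. Further, $|\<w,x\>|\le\nu/4+7b$ for every $w$ satisfying \eqref{eq:w}.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $M+H$ solve either version of \eqref{eq:NNM}. Then $\cP_E(H)=0$ and $\|M+H\|_*\le\|M\|_*$. Define $x,\nu,b$ as in Lemma~\ref{lem:null}. The subgradient inequality for the nuclear norm gives $0\ge\<UV^T,H\>+\nu$. Since $\<Y_*,H\>=0$,
\[
\<UV^T,H\>=\<w,x\>-\<Y_*,\cP_\perp(H)\>\ge-\nu/2-7b\,.
\]
Hence $\nu\le14b$, and
\begin{equation}\label{eq:l1}
\sum_e|H_e|\le N|x|_1+N\nu\le N\Lambda^6\,b\,.
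\end{equation}
Under the hypothesis of (b), G3 gives $|\cD|<1$. Then $b=0$ and $H=0$.

For (a), we have $\|H\|_\infty\le2\Mmax$. The reduced field is given by $\sqrt\ell\,A=H^TU$ and $\sqrt\ell\,B=(I-UU^T)HV$. Therefore $|x|_\infty\le(\sqrt{N/\ell}+N/\ell)\|H\|_\infty\le4\Lambda\Mmax$. By \eqref{eq:l1},
\[
\|H\|_F^2\le\|H\|_\infty\sum_e|H_e|\le8N\Lambda^7\,|\cD|\,\Mmax^2\,.
\]
The claim follows from G3 and $N^2\le\Lambda mn$.
\end{proof}

\section{Proof of Lemma \ref{lem:graph}}

\subsection{Degrees, small sets and deficient vertices}

We have $\E\deg(z)^2\le2\Lambda^2$, so G1 follows from Markov's inequality. The probability that some set of $s\le N\Lambda^{-3}$ vertices spans at least $2s$ edges is at most
\[
(eN/s)^s(esp/8)^{2s}\le(Nsp^2)^s\le\Lambda^{-s}\,.
\]
Summing over $s\ge1$ gives G2. By \eqref{eq:chernoff} with $t=-\log d$, a vertex is deficient with probability at most $rd^{k_0}e^{1-d}$. Markov's inequality gives G3.

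We record a consequence of G2 for later use. Call a vertex set $S$ \emph{closed} if every vertex outside $S$ has at most two neighbors in $S$.

\begin{remark}\label{rem:closure}
Under {\rm G2}, every set $S_0$ with $|S_0|\le N\Lambda^{-3}/4$ is contained in a closed set of size at most $3|S_0|$.
\end{remark}

\begin{proof}
The empty set is closed, so let $s=|S_0|\ge1$. As long as possible, add a vertex with at least three neighbors in the current set. After $2s+1$ additions we would have $3s+1\le4s$ vertices spanning at least $6s+3$ edges, contrary to G2.
\end{proof}

\subsection{Proof of G4}

Let $p'=p/2$. We may assume that $E\supseteq E'\cup E''$, where $E',E''$ are independent samples of rate $p'$. The first sample controls all of $T$ except a small subspace, and the second controls that subspace.

The operator $(\ell/2)\cP_T\cP_{E'}\cP_T$ on $T$ is a sum of independent positive semidefinite terms of norm at most $1$, and has mean $(d/4)I$. Let $\cK$ be the span of its eigenvectors with eigenvalue below $d/8$. By \eqref{eq:chernoff} with $t=-1$,
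\[
\E\dim\cK\le Nr\exp\{d/8-(1-e^{-1})d/4\}\le N\Lambda e^{-d/32}\,.
\]
Let $\psi(t)=\min(t^2,1)$ and
\[
\Gamma=\sup\Big\{\sum_e\big(p'-\ind(e\in E'')\big)\psi(X_e):\ X\in\cK,\ \|X\|_F^2\le mn\Big\}\ge0\,.
\]
The function $\psi$ is $2$-Lipschitz. Symmetrization and the contraction principle, applied conditionally on $E'$, give
\[
\E\Gamma\le4(mn\,p'\,\E\dim\cK)^{1/2}\le4N\Lambda e^{-d/64}\,.
\]

Call $z$ \emph{crowded} if $\|\sum_{e\in E'',\,e\ni z}\varphi_{z,e}\varphi_{z,e}^T\|_2>4d$. Let $F$ consist of the edges of $E''$ with no crowded endpoint, and let $J=|E''\setminus F|$. If $z$ is crowded, the sum with any one edge omitted still has norm above $3d$. For a given omitted edge, this event is independent of that edge, and it has probability at most $re^{-d}$ by \eqref{eq:chernoff} with $t=1$. Hence $\E J\le N\Lambda^2e^{-d}$. For $C_1$ large, we conclude that $\Gamma+J\le N\Lambda^{-10}/4$ with probability $1-O(1/\Lambda)$. Moreover, for reduced $x$,
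\begin{equation}\label{eq:upper}
\|\cP_F(h(x))\|_F^2\le8d\,|x|_2^2=8p\,\|h(x)\|_F^2\,.
\end{equation}

By homogeneity it suffices to consider $X\in T$ with $\|X\|_\infty=1$. Write $X=X'+X''$, with $X'\in\cK$ and $X''\perp\cK$. Then $\|X'\|_F^2\le mn$, and $p'\|X''\|_F^2\le2\|\cP_E(X)\|_F^2$ by the definition of $\cK$. Using $\psi(s+t)\le2\psi(s)+2t^2$ twice, together with \eqref{eq:upper}, we get
\begin{align*}
p'\|X\|_F^2&\le2p'\sum_e\psi(X_e')+2p'\|X''\|_F^2\,,\\
p'\sum_e\psi(X_e')&\le\Gamma+J+\sum_{e\in F}\psi(X_e')\le\Gamma+J+2\|\cP_E(X)\|_F^2+16p\|X''\|_F^2\,.
\end{align*}
Hence $p\|X\|_F^2\le C\|\cP_E(X)\|_F^2+4(\Gamma+J)$, which proves G4.\qed

\section{Proof of Lemma \ref{lem:cert}}

We run a golfing scheme in which each entry is sampled at a rate that depends on its current residual. The scheme is allowed to request entries outside $E$. We show that it rarely does so, and then delete the few lines on which anything went wrong. Throughout, $K=\lceil33\log\Lambda\rceil$.

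\subsection{A random matrix lemma}

\begin{lemma}\label{lem:norm}
Let $Z$ be an $m\times n$ matrix with independent centered entries. Assume that $|Z_e|\le\sigma/K$ and $\E Z_e^2\le\sigma^2/\sqrt\ell$, and that the variances in each line sum to at most $\sigma^2$. Set to zero all lines of $Z$ whose norm exceeds $2\sigma$. With probability at least $1-\Lambda^{-2}$, the resulting matrix has operator norm at most $C\sigma$.
\end{lemma}

\begin{proof}
Take $\sigma=1$, and let $H$ be the symmetric $N\times N$ matrix with off-diagonal blocks $Z,Z^T$ and zero diagonal blocks. By \cite[Corollary 3.12 and Remark 3.13]{BvH}, the bounds on the entries and on the line variances imply $\prob\{\|H\|_2\ge C+t\}\le Ne^{-ct^2K^2}$. This proves the claim when $N\le\Lambda^2$.

If $N>\Lambda^2$, then $\ell\ge N/\Lambda\ge\sqrt N$, and all variances are at most $N^{-1/4}$. We use two results of \cite{BBK} on the spectral radius $\varrho$ of the nonbacktracking matrix of $H$. Their Theorem 2.5 assumes line variances at most $1$, entry variances at most $\kappa/N$, entries bounded by $1/q$, and $\max(2,q)\le N^{1/13}\kappa^{-1/12}$. It states that $\prob\{\varrho\ge t\}\le CN^{3-cq\log t}$ for $t\ge1$. We apply it with $q=2$ and $\kappa=N^{3/4}$. For a numerical constant $t_0\ge2$, it gives $\varrho<t_0$ with probability at least $1-\Lambda^{-2}$.

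Their Lemma 4.1, an Ihara--Bass formula, implies that the symmetric matrix $\Theta(t)$ with entries
\[
\Theta_{zz}=1+\sum_{z'}\frac{H_{zz'}^2}{t^2-H_{zz'}^2}\,,\qquad\Theta_{zz'}=-\frac{tH_{zz'}}{t^2-H_{zz'}^2}=-\frac{H_{zz'}}t-\frac{H_{zz'}^3}{t(t^2-H_{zz'}^2)}\quad(z\ne z')
\]
is nonsingular for real $t>\max(\varrho,1)$. As in their Proposition 4.2, $\Theta(t)\to I$ as $t\to\infty$, so $\Theta(t_0)$ is positive definite. Let $y$ be a unit vector supported on the lines of norm at most $2$. Then $y^T\Theta(t_0)y\ge0$ gives $y^THy/t_0\le1+4/3+2/3$. The trimmed matrix therefore has norm at most $3t_0$.
\end{proof}

\subsection{Golfing with adaptive rates}

Let $L_1$ be a large numerical constant, chosen before $C_1$, and let $s_k=2^{-k}/(L_1K)$. Start from $W_0=UV^T$. For $0\le k<K$, given the past, select each position $e$ independently with probability
\[
\pi_{k,e}=\min\{1,\ L_1/\ell+|W_{k,e}|/s_k\}\,.
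\]
Set $Y_{k,e}=W_{k,e}/\pi_{k,e}$ if $e$ is selected, and $Y_{k,e}=0$ otherwise. Define
\[
Z_k=Y_k-W_k\,,\qquad W_{k+1}=-\cP_T(Z_k)\,,\qquad\hY=\sum_{k<K}Y_k\,.
\]
Then $\cP_T(\hY)=UV^T-W_K$. Write $\E_k$ for the expectation given the rounds before $k$. Under it, the entries of $Z_k$ are independent and centered, with
\begin{equation}\label{eq:Z}
|Z_{k,e}|\le s_k\,,\qquad\E_kZ_{k,e}^2\le\min\{\ell W_{k,e}^2/L_1,\ s_k|W_{k,e}|\}\,.
\end{equation}

\begin{remark}\label{rem:budget}
The scheme can be coupled with $E$ so that the expected number of selected positions outside $E$ is at most $N\Lambda^{-34}$.
\end{remark}

\begin{proof}
Take independent variables $\omega_e$, uniform on $[0,1]$, and let $E=\{e:\omega_e\le p\}$. A position that has not yet been selected is selected in round $k$ if $\omega_e\le1-\prod_{j\le k}(1-\pi_{j,e})$. After its first selection, it uses fresh coins. This gives the required conditional laws. If $e\notin E$ is first selected in round $k$, then $\sum_{j\le k}\pi_{j,e}>p$. With $\tau_e=\sum_{k<K}\pi_{k,e}$, it follows that
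\begin{equation}\label{eq:virtual}
\prob\{e\notin E,\ e\text{ is selected}\}\le\E[\tau_e\ind(\tau_e>p)]\le\frac{64}{\ell}\,e^{-d/64}\,\E e^{\ell\tau_e/32}\,.
\end{equation}

Let $t_{k,e}=\ell|W_{k,e}|/s_k$. Then $t_{0,e}\le L_1K$ and $\ell\tau_e\le L_1K+\sum_{k<K}t_{k,e}$. Let $p_{ef}$ be the entries of $\cP_T$, so that $|p_{ef}|\le2/\ell$ and $\sum_fp_{ef}^2\le2/\ell$. The symmetric matrix $\Omega_{ef}=\ell p_{ef}^2/2$ has row sums at most $1$. By \eqref{eq:Z},
\[
t_{k+1,e}=\Big|\sum_f(2\ell/s_k)\,p_{ef}Z_{k,f}\Big|
\]
is the modulus of a sum of conditionally independent centered terms, each bounded by $4$, with total variance at most $8(\Omega t_k)_e$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_k\exp(t_{k+1,e}/16)\le2\exp\big((\Omega t_k)_e/32\big)\,.
\]
By H\"older's inequality, for every nonnegative vector $\beta$ of total mass at most $1$,
\[
\E_k\exp(\<\beta,t_{k+1}\>/16)\le2\exp(\<\Omega\beta,t_k\>/32)\,.
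\]
Let $\mathbf 1_e$ be the unit mass at $e$. Apply the last inequality backwards in time, with $\beta_{K-1}=\mathbf 1_e/2$ and $\beta_k=(\mathbf 1_e+\Omega\beta_{k+1})/2$. All these vectors have mass at most $1$, and we obtain
\[
\E\exp\Big(\sum_{k<K}t_{k,e}/32\Big)\le2^K\exp(\<\beta_0,t_0\>/16)\le2^Ke^{L_1K/16}\,.
\]
Hence $\E e^{\ell\tau_e/32}\le e^{L_1K}$. Summing \eqref{eq:virtual} over $e$ gives at most $64N\Lambda e^{L_1K-d/64}$, which suffices for $C_1$ large.
\end{proof}

Let $R_{k,z}$ be $\sqrt\ell$ times the norm of line $z$ of $W_k$.

\begin{remark}\label{rem:lines}
For all $z$ and all $k\le K$, we have $(\E R_{k,z}^K)^{1/K}\le2^{-k}$.
\end{remark}

\begin{proof}
The case $k=0$ is incoherence. We give the induction step for a row $i$; columns are symmetric. From $\cP_T(Z)=ZVV^T+UU^TZ(I-VV^T)$ we get $R_{k+1,i}\le\|S\|+\|S'\|$, where
\[
S=\sqrt\ell\sum_jZ_{k,ij}\,v_j\,,\qquad S'=\sqrt\ell\sum_{i',j}\<u_i,u_{i'}\>Z_{k,i'j}\,e_j\,.
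\]
All summands have norm at most $s_k$. By \eqref{eq:Z}, $\E_k\|S\|^2\le R_{k,i}^2/L_1$. For a unit vector $y$ we have $\sum_j\<v_j,y\>^4\le1/\ell$, so Cauchy--Schwarz gives
\[
\E_k\<S,y\>^2\le\ell s_k\sum_j|W_{k,ij}|\<v_j,y\>^2\le s_kR_{k,i}\,.
\]
The weights $\beta_{i'}=\ell\<u_i,u_{i'}\>^2$ sum to at most $1$. Let $\bar R^2=\sum_{i'}\beta_{i'}R_{k,i'}^2$. Again by \eqref{eq:Z},
\[
\E_k\|S'\|^2\le\bar R^2/L_1\,,\qquad\E_k\<S',y\>^2\le s_k\sum_{i'}\beta_{i'}\max_j|W_{k,i'j}|\le s_k\bar R\,.
\]
The induction hypothesis and Minkowski's inequality give $(\E\bar R^K)^{1/K}\le2^{-k}$. Apply \eqref{eq:talagrand} conditionally to $S$ and $S'$, and then integrate over the past:
\[
(\E R_{k+1,i}^K)^{1/K}\le C\big\{2^{-k}L_1^{-1/2}+(Ks_k2^{-k})^{1/2}+Ks_k\big\}\le3C\,2^{-k}L_1^{-1/2}\,.
\]
This is at most $2^{-k-1}$ for $L_1$ large.
\end{proof}

\subsection{The proof}

Let $Z_k'$ be obtained from $Z_k$ by setting to zero the lines with $R_{k,z}>3\cdot2^{-k}$. These lines are determined by the past. By \eqref{eq:Z}, $Z_k'$ conditionally satisfies the hypotheses of Lemma~\ref{lem:norm}, with $\sigma_k=3\cdot2^{-k}/\sqrt{L_1}$. Call a vertex $z$ \emph{bad} if one of the following occurs:
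\begin{enumerate}
\item[(i)] $R_{k,z}>3\cdot2^{-k}$ for some $k\le K$;
\item[(ii)] line $z$ of $Z_k'$ has norm above $2\sigma_k$ for some $k<K$;
\item[(iii)] line $z$ contains a selected position outside $E$.
\end{enumerate}
For each $k$, event (i) has probability at most $e^{-K}$ by Remark~\ref{rem:lines}. The same bound holds for (ii) by the scalar Chernoff inequality, because along a line the variables $(KZ'_{k,e}/\sigma_k)^2\in[0,1]$ have total conditional mean at most $K^2$. Together with Remark~\ref{rem:budget}, this bounds the expected number of bad vertices by $N\Lambda^{-32}$.

Let $\oW=\sum_{k<K}W_k\in T$. Remark~\ref{rem:lines} gives $\E\|W_k\|_F^2\le4^{-k}\Lambda$. Thus, with probability $1-O(1/\Lambda)$, all of the following hold: G1 and G2 are true, $\|\oW\|_F\le\Lambda^2$, the conclusion of Lemma~\ref{lem:norm} is true for every $Z_k'$, and at most $N\Lambda^{-31}$ vertices are bad. By Remark~\ref{rem:closure}, the bad vertices lie in a closed set $S$ with $|S|\le N\Lambda^{-30}$. Let $D$ be the operation of setting the lines in $S$ to zero, and define
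\[
Y_*=D(\hY)=\sum_{k<K}D(Z_k')+D(\oW)\,.
\]
By (iii), $Y_*$ is supported on $E$.

The sum over $k$ has operator norm at most $C\sum_k\sigma_k\le1/8$, for $L_1$ large. Write $\oW=BV^T+UA^T$ with $\|A\|_F,\|B\|_F\le\|\oW\|_F$. Setting to zero the rows indexed by $S$ changes each of $U,V$ by at most $\sqrt{|S|/\ell}$ in Frobenius norm. Therefore
\[
\|\cP_\perp(D(\oW))\|_2\le2\sqrt{|S|/\ell}\;\|\oW\|_F\le1/8\,,
\]
and $\|\cP_\perp(Y_*)\|_2\le1/4$.

It remains to bound $w$. For $z\in S$, we have $w_z=\partial(UV^T)_z$, which has norm at most $1$. For $z\notin S$,
\[
w_z=(\partial W_K)_z+\partial(\hY-Y_*)_z\,.
\]
The first term has norm at most $R_{K,z}\le3\cdot2^{-K}$. The second involves only edges of $E$ joining $z$ to $S$, and there are at most two of these. On each of them $|\hY_e|\le\sum_k(s_k+R_{k,z}/\sqrt\ell)\le1$. Hence $|w|_\infty\le3$. By G1 and Cauchy--Schwarz, $S$ has at most $(|S|N\Lambda^4)^{1/2}\le N\Lambda^{-13}$ neighbors. Thus
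\[
|w|_2^2\le9N(4^{-K}+\Lambda^{-30}+\Lambda^{-13})\le N\Lambda^{-12}\,,
\]
which completes the proof.\qed

\section{Proof of Lemma \ref{lem:null}}

\subsection{Local correction on a small set}

A residual on a small closed set can be removed one vertex at a time, except at deficient vertices.

\begin{remark}\label{rem:repair}
Assume {\rm G2}, and let $S$ be closed with $|S|\le N\Lambda^{-3}$. For every field $w$ there is a matrix $Y$ supported on $E$ such that $w'=w-\partial Y$ vanishes on $S\setminus\cD$ and
\[
\|Y\|_2\le0.08\,|w|_\infty\,,\qquad|w'|_\infty\le2|w|_\infty\,,\qquad|w'|_2\le2|w|_2\,.
\]
\end{remark}

\begin{proof}
By G2, every nonempty subset of $S$ contains a vertex with at most four neighbors in that subset. Remove such vertices one by one, and list $S$ in the reverse order. Each vertex of $S$ then has at most four earlier neighbors. Put the vertices outside $S$ at the end of the list.

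Start from $Y=0$ and go through the list. On reaching $z$, let $y_z=w_z-(\partial Y)_z$, computed with the current $Y$. If $z\notin S\setminus\cD$, do nothing. Otherwise, let $E_z$ be the set of edges of $E$ from $z$ to later vertices. The matrix $G_z=\sum_{e\in E_z}\varphi_{z,e}\varphi_{z,e}^T$ satisfies $G_z\succeq(k_0-4)I=10^4I$. Set $Y_e=\<\varphi_{z,e},G_z^{-1}y_z\>$ for $e\in E_z$. Then
\[
\sum_{e\in E_z}Y_e\varphi_{z,e}=y_z\,,\qquad\sum_{e\in E_z}Y_e^2=\<y_z,G_z^{-1}y_z\>\le10^{-4}\|y_z\|^2\,.
\]
No edge at $z$ is changed afterwards. Hence $w_z'=0$ on $S\setminus\cD$, and $w_z'=y_z$ elsewhere.

Every vertex meets at most four edges that were set by earlier vertices. By induction along the list, $|y|_\infty\le2|w|_\infty$. Also $|y-w|_2\le2\|Y\|_F\le0.02|y|_2$, so $|y|_2\le2|w|_2$. The part of $Y$ set by row vertices has rows of norm at most $0.02|w|_\infty$, and at most four nonzero entries in each column. By Cauchy--Schwarz, its operator norm is at most $0.04|w|_\infty$. The same holds for the part set by column vertices.
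\end{proof}

\subsection{The proof}

Write $H_\perp=\cP_\perp(H)$, so that $h(x)=-H_\perp$ on $E$. Let $a_i$ and $a_j$ be the diagonal entries of $(H_\perp H_\perp^T)^{1/2}$ and $(H_\perp^TH_\perp)^{1/2}$, respectively. Then $|(H_\perp)_{ij}|\le\sqrt{a_ia_j}$ and $\sum_za_z=2\nu$. At most $3N\Lambda^{-4}$ vertices satisfy
\[
\|x_z\|>\Lambda^4|x|_1/N\qquad\text{or}\qquad a_z>\Lambda^4\nu/N\,.
\]
By Remark~\ref{rem:closure}, they lie in a closed set $S$ with $|S|\le9N\Lambda^{-4}$. Let $x^S$ and $x^\circ$ be the restrictions of $x$ to $S$ and to its complement. Set $\xi=|x^\circ|_2$ and $\tau=\nu+2b$.

For any field $w$, Remark~\ref{rem:repair} gives $\<w,x\>=-\<Y,H_\perp\>+\<w',x\>$. Therefore
\begin{equation}\label{eq:pair}
|\<w,x\>|\le|w|_\infty(0.08\,\nu+2b)+2|w|_2\,\xi\,.
\end{equation}
Take $w_z=x_z/\|x_z\|$ on the support of $x^S$, and $w_z=0$ elsewhere. This yields
\begin{equation}\label{eq:heavy}
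|x^S|_1\le\tau+2\sqrt{|S|}\,\xi\,,\qquad|x|_1\le\tau+3\sqrt N\,\xi\,.
\end{equation}

We now bound $\xi$ by applying G4 to $h(x^\circ)$. Let $B^\circ$ be the row part of $x^\circ$. Since $x$ is reduced and $|S|/\ell\le9\Lambda^{-3}$,
\[
\|U^TB^\circ\|_F=\Big\|\sum_{i\in S}u_ix_i^T\Big\|_F\le\frac{|x^S|_1}{\sqrt\ell}\le\frac\tau{\sqrt\ell}+\frac\xi4\,.
\]
Replacing $B^\circ$ by $(I-UU^T)B^\circ$ makes $x^\circ$ reduced, and moves both $x^\circ$ and $h(x^\circ)/\sqrt\ell$ by $\|U^TB^\circ\|_F$. Hence $\|h(x^\circ)\|_F\ge\sqrt\ell\,\xi/2-2\tau$, which implies
\begin{equation}\label{eq:gauge}
d\,\xi^2\le8p\|h(x^\circ)\|_F^2+32\Lambda\tau^2/N\,.
\end{equation}
On an edge of $E$ with no endpoint in $S$, we have $|h(x^\circ)_e|=|(H_\perp)_e|\le\Lambda^4\nu/N$. Since $S$ is closed, the other edges contribute at most $2\xi^2$ to $\|\cP_E(h(x^\circ))\|_F^2$. By G1, the definition of $S$ and \eqref{eq:heavy},
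\[
\|\cP_E(h(x^\circ))\|_F^2\le\frac{\Lambda^{10}\nu^2}N+2\xi^2\,,\qquad\|h(x^\circ)\|_\infty\le\frac{2\Lambda^4}N\,(\tau+3\sqrt N\,\xi)\,.
\]
Inserting these bounds into G4 and \eqref{eq:gauge} gives $d\,\xi^2\le C(\xi^2+\Lambda^{10}\tau^2/N)$. Since $d\ge2C$, we conclude that
\[
\xi\le\Lambda^5\tau/\sqrt N\,.
\]
Now \eqref{eq:heavy} gives $|x|_1\le4\Lambda^5\tau$. If $w$ satisfies \eqref{eq:w}, then \eqref{eq:pair} gives
\[
|\<w,x\>|\le0.24\,\nu+6b+2\tau/\Lambda\le\nu/4+7b\,,
\]
as claimed.\qed

\appendix

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $k=\lceil\ell\rceil$. Since $\ell\ge1$ and $\mu\ge2$, we have $rk\le n$. Let the columns of $V_0\in\{0,1\}^{n\times r}$ be the indicators of $r$ disjoint blocks of size $k$.

Let $m_0=\lceil m/2\rceil\ge r$. Choose $B_0\in\reals^{m_0\times r}$ with $B_0^TB_0=m_0I$, rows of squared norm $r$, and entries bounded by $\sqrt2$. Such a matrix is formed by $r$ columns of the real Fourier basis, with sines and cosines taken in pairs. Obtain $B\in\reals^{m\times r}$ by appending $\lfloor m/2\rfloor\ge m/3$ rows of independent uniform signs, and let $M=BV_0^T$.

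Since $B^TB\succeq(m/2)I$, the matrix $M$ has rank $r$ and $\|u_i\|^2\le2r/m$. Also $\|v_j\|^2\le1/k$. Thus $M$ is $\mu$-incoherent. We may take $\Mmax=\sqrt2$, and $\|M\|_F^2=mrk\ge mn/\mu$.

Each sign fills $k$ entries of $M$, and different signs fill disjoint sets. Call a sign \emph{hidden} if none of its entries is revealed. This happens independently for each sign, with probability $(1-p)^k\ge\theta$. The number $J$ of hidden signs is therefore binomial, with $\E J\ge mr\theta/3$.

Given the data, the hidden signs are still independent and uniform. Hence
\[
\prob\{\hM=M\}\le\E\,2^{-J}\le e^{-\E J/2}\le e^{-mr\theta/6}\,.
\]
Pair each configuration of the hidden signs with its negative. For any estimate, the two squared errors have average at least $Jk$. This gives the bound in expectation. It also shows that the squared error is at least $Jk$ with conditional probability at least $1/2$. If $mr\theta\ge24$, then $\E J\ge8$, and Chebyshev's inequality gives $J\ge\E J/2$ with probability at least $1/2$. The last claim follows.\qed

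\end{document}
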